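# SADDLE GROWTH AND THE MORSE INDEX OF STRONGLY METRICALLY REGULAR SUBGRADIENT MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a local minimizer, strong metric regularity of the subdifferential is equivalent to uniform second-order growth. We develop the corresponding theory at arbitrary stationary points of prox-regular and subdifferentially continuous functions on Hilbert spaces. First, strong metric regularity is shown to be equivalent, with the same modulus, to unique local solvability together with a uniform saddle growth condition. Second, in separable spaces every strongly metrically regular subdifferential of such a function has a Morse index $k\le\infty$. This number is the supremum of the indices of the Gâteaux derivatives of the solution mapping over every nonempty open set of small tilts, and it determines all the critical groups of the Moreau envelope. Third, the index is finite exactly when uniform second-order growth holds modulo weak convergence. Tilt stability is the case $k=0$. No compactness, Fredholm property, or twice differentiability is assumed.

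## 1 Introduction

Tilt stability, introduced by Poliquin and Rockafellar [20], is closely tied to strong metric regularity of the subdifferential and to uniform quadratic growth; see [8, 9, 15, 18]. Mordukhovich and Nghia [18, Theorem 3.2] made this connection quantitative in infinite dimensions. They proved that if $\partial f$ is strongly metrically regular around $(\bar x,\bar x^*)$ with modulus $\kappa$ and

$$f(x)\ge f(\bar x)+\langle\bar x^*,x-\bar x\rangle-\frac r2\|x-\bar x\|^2\quad\text{near }\bar x\text{ with some } r<\kappa^{-1},\tag{1.1}$$

then all the pairs $(u,v)\in\operatorname{gph}\partial f$ near $(\bar x,\bar x^*)$ satisfy

$$f(x)\ge f(u)+\langle v,x-u\rangle+\frac1{2\kappa}\|x-u\|^2\quad\text{near }\bar x.\tag{1.2}$$

Conversely, (1.2) and unique local solvability return the modulus $\kappa$.

One aim of [18] was to understand strong metric regularity independently of tilt stability. However, (1.1) forces $\bar x$ to minimize the tilted function, so saddle points are excluded. The linear case suggests what to expect for them. An invertible self-adjoint operator has a Morse index, this index determines the local topology of the quadratic form, and it is finite exactly when the form is a Legendre form [13, 4].

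The purpose of this paper is to prove nonlinear and nonsmooth versions of these facts. Let $f$ be prox-regular and subdifferentially continuous on a Hilbert space, and let $\vartheta$ be a single-valued localization of $(\partial f)^{-1}$. We establish the following.

- The mapping $\vartheta$ is Lipschitz continuous with modulus $\kappa$ if and only if $f$ has *uniform saddle growth* with the constant $1/2\kappa$ (Theorem 3.1). Nothing like (1.1) is required.
- If $\vartheta$ is Lipschitz continuous with modulus $\kappa$, then (1.1) modulo weak convergence at one point implies (1.2) modulo weak convergence at all nearby points (Theorem 4.2).
- If, in addition, the space is separable, then $\partial f$ has a locally constant *Morse index*, which determines the critical groups of the Moreau envelope. The index is finite exactly when the growth in the preceding item holds (Theorem 5.1).

Thus a bound on the number of negative eigenvalues over one small open set of tilts forces a nonlinear Legendre property on a whole neighborhood.

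In finite dimensions, an index of strongly stable stationary points of nonlinear programs goes back to Kojima [16]. Guerra and Tione [12] proved Šverák's conjecture that the index of the Hessian of a $\mathcal C^{1,1}$ function on $\mathbb R^n$ is locally constant almost everywhere if the Hessian determinant is uniformly positive almost everywhere. We borrow their idea of transporting the index by critical groups. Their hypothesis allows branching, whereas we assume strong metric regularity. Su, Zhang and Zhao [22, 23] study smooth functions on $\mathbb R^n$ with bi-Lipschitz gradients. Finite-dimensional criteria for strong metric regularity at general points are given in [1, 19].

The finite-dimensional argument computes the critical groups at a point of twice Fréchet differentiability. In Hilbert spaces there may be no such point: the gradient of $x\mapsto\int_0^1(x^2+x_+^2)$ on $L^2(0,1)$ is bi-Lipschitz and nowhere Fréchet differentiable. Gâteaux derivatives exist densely in separable spaces, but they can have the wrong index (Example 5.5). We get around this by studying the function along weakly null directions. The extension of the results to the Asplund space setting of [18] is not addressed.

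Section 2 contains definitions and a reduction to smooth functions. Sections 3, 4, and 5 are devoted to the three main theorems. Section 6 collects four technical lemmas.

Throughout the paper $X$ is a real Hilbert space identified with its dual, $\mathbb B_\rho(x)$ is a closed ball, $\mathbb B_\rho:=\mathbb B_\rho(0)$, and $\rightharpoonup$ denotes weak convergence. For a differentiable function $h$ we write

$$h_z(\zeta):=h(z+\zeta)-h(z)-\langle\nabla h(z),\zeta\rangle.$$

The *index* $\operatorname{ind}A$ of a self-adjoint operator is the supremum of the dimensions of the subspaces on which $A$ is negative definite.

## 2 Basic Definitions and Preliminaries

Let $f\colon X\to(-\infty,\infty]$ be proper and lower semicontinuous (l.s.c.), let $\partial f$ be its limiting subdifferential, and let $\bar x^*\in\partial f(\bar x)$. A *single-valued localization* of $(\partial f)^{-1}$ is a mapping $\vartheta\colon U^*\to U$ between neighborhoods of $\bar x^*$ and $\bar x$ such that $\operatorname{gph}\vartheta=\operatorname{gph}(\partial f)^{-1}\cap(U^*\times U)$. If there is one that is Lipschitz continuous with constant $\kappa>0$ near $\bar x^*$, then $\partial f$ is *strongly metrically regular* around $(\bar x,\bar x^*)$ with modulus $\kappa$.

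We call $f$ *continuously prox-regular* at $\bar x$ for $\bar x^*$ if it is prox-regular and subdifferentially continuous there. In this case there are $r,\varepsilon>0$ such that

$$f(x)\ge f(u)+\langle v,x-u\rangle-\frac r2\|x-u\|^2\quad\text{for } x,u\in\mathbb B_\varepsilon(\bar x),\ v\in\partial f(u)\cap\mathbb B_\varepsilon(\bar x^*);\tag{2.1}$$

see [18, Section 2]. No relation between $r$ and $\kappa$ is imposed.

**Lemma 2.1 (envelope formula).** *Let $\partial f$ be strongly metrically regular around $(\bar x,\bar x^*)$, and let $f$ be continuously prox-regular there. Then*

$$\nabla g=\vartheta\ \text{ near }\bar x^*,\quad\text{where}\quad g(v):=\langle v,\vartheta(v)\rangle-f(\vartheta(v)).\tag{2.2}$$

**Proof.** With $u=\vartheta(v)$ and $u'=\vartheta(v')$ we have
$$g(v')-g(v)-\langle v'-v,u\rangle=f(u)-f(u')-\langle v',u-u'\rangle.$$
By (2.1), this number lies between $-\frac r2\|u'-u\|^2$ and $\langle v'-v,u'-u\rangle+\frac r2\|u'-u\|^2$. Hence it is $O(\|v'-v\|^2)$. △

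When working with Moreau envelopes we always normalize $\bar x=\bar x^*=0$ and $f(0)=0$. For $0<t\le1/2r$ put

$$\varphi(z):=\inf_{x\in\mathbb B_\varepsilon}\Big\{f(x)+\frac1{2t}\|x-z\|^2\Big\},\qquad\Theta:=\vartheta+tI,\qquad L:=\frac1t,\qquad\mu:=\frac1{\kappa+t}.\tag{2.3}$$

Smoothness of $\varphi$ is known [3]. We need it in the following form.

**Lemma 2.2 (reduction to a bi-Lipschitz gradient).** *Under the assumptions of Lemma 2.1, let $V$ be a sufficiently small closed ball around $0$. There is $R>0$ such that $F:=(\Theta|_V)^{-1}$ is defined on a neighborhood of $\mathbb B_{2R}$, takes values in $\operatorname{int}V$, and satisfies there*

$$\nabla\varphi=F,\qquad\mu\|z-z'\|\le\|F(z)-F(z')\|\le L\|z-z'\|.\tag{2.4}$$

*For $z=\Theta(v)$ the infimum in* (2.3) *is attained at $\vartheta(v)$. Moreover, $F$ is Gâteaux differentiable at $z$ if and only if $\vartheta$ is Gâteaux differentiable at $v$, and then*

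$$\operatorname{ind}F'(z)=\operatorname{ind}\Theta'(v)=\operatorname{ind}\vartheta'(v).\tag{2.5}$$

**Proof.** Inequality (2.1) gives $\langle v-v',\vartheta(v)-\vartheta(v')\rangle\ge-r\|\vartheta(v)-\vartheta(v')\|^2$ on $V$. Since $2tr\le1$, it follows that

$$t\|v-v'\|\le\|\Theta(v)-\Theta(v')\|\le(\kappa+t)\|v-v'\|\quad\text{on }V.\tag{2.6}$$

Let $z$ be small. By (2.1) at $(0,0)$, any point $x$ at which the objective in (2.3) does not exceed its value at $0$ satisfies $\|x\|\le4\|z\|$. Ekeland's principle and the sum rule therefore give $v_j\in\partial f(x_j)$ with $\|x_j\|\le4\|z\|$ and $x_j+tv_j\to z$. Eventually $v_j\in\frac12V$ and $x_j=\vartheta(v_j)$. By (2.6) the sequence $v_j$ converges, so $z\in\Theta(\operatorname{int}V)$.

For $z=\Theta(v)$, inequality (2.1) shows that $\vartheta(v)$ is a minimizer in (2.3). Consequently
$$\varphi(z')\le\varphi(z)+\langle F(z),z'-z\rangle+\frac L2\|z'-z\|^2.$$
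Interchanging $z,z'$ and using (2.6) gives (2.4).

The mappings $F$ and $\Theta$ are mutually inverse bi-Lipschitz gradients. A Gâteaux derivative of either one is self-adjoint and bounded below, hence invertible. By Lipschitz continuity, its inverse is the Gâteaux derivative of the other. The spectrum of $\Theta'(v)$ misses $(-t,t)$. Thus $F'(z)$, $\Theta'(v)$, and $\Theta'(v)-tI$ have the same negative spectral subspace. △

For a continuous function $h$ with $h(0)=0$, the *critical groups* at the origin are the integral singular homology groups
$$C_q(h):=H_q\big(\{h\le0\}\cap\mathbb B_\rho,\ \{h\le0\}\cap\mathbb B_\rho\setminus\{0\}\big).$$
By excision they do not depend on the small radius $\rho$. We use four published facts.

**(F1)** (Browder [5].) Let $N$ be a nonexpansive self-mapping of a closed ball in $X$, and let $a$ belong to this ball. The fixed point of $\lambda a+(1-\lambda)N$ converges strongly to a fixed point of $N$ as $\lambda\downarrow0$.

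**(F2)** ([7]; see also [6].) Let $h^s$, $s\in[0,1]$, be a continuous path in $\mathcal C^1(\mathbb B_\rho)$ with $h^s(0)=0$, $\nabla h^s(0)=0$, and $\|\nabla h^s(\zeta)\|\ge c\|\zeta\|$ for some $c>0$. Then the groups $C_q(h^s)$ do not depend on $s$.

**(F3)** ([2, Chapter 6].) A Lipschitz mapping from an open subset of a separable Hilbert space into a Hilbert space is Gâteaux differentiable outside a set that is null for every nondegenerate Gaussian measure.

**(F4)** (Alexandrov and Mignot; see [21, Chapters 12 and 13].) Let $m$ be semiconcave on an open subset of $\mathbb R^n$. For almost every $p_0$ there are a vector $w_0$ and a symmetric matrix $H$ such that all the supergradients $w$ of $m$ at $p$ satisfy $w=w_0+H(p-p_0)+o(\|p-p_0\|)$.

Finally, fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The *ultrapower* $X_{\mathcal U}$ is the Hilbert space of bounded sequences in $X$ with the inner product $\lim_{\mathcal U}\langle x_j,y_j\rangle$, taken modulo null vectors. It contains $X$ as the constant sequences, and the orthogonal projection onto $X$ is the weak limit along $\mathcal U$.

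## 3 Second-Order Characterization of Strong Metric Regularity without Minimality

At a saddle point no paraboloid of positive curvature supports $f$. What survives is a relation between two nearby stationary points: somewhere the function lies above the convex paraboloid attached to one of them and below the concave paraboloid attached to the other.

**Theorem 3.1 (strong metric regularity via uniform saddle growth).** *Let $X$ be a Hilbert space, let $f$ be l.s.c., let $\bar x^*\in\partial f(\bar x)$, and let $\kappa>0$. The following are equivalent:*

**(i)** *$\partial f$ is strongly metrically regular around $(\bar x,\bar x^*)$ with modulus $\kappa$, and* (2.2) *holds.*

**(ii)** *$(\partial f)^{-1}$ has a single-valued localization $\vartheta$ with the following* UNIFORM SADDLE GROWTH *property. For all $v_0,v_1$ near $\bar x^*$ and $u_i=\vartheta(v_i)$, there is $x\in X$ such that*

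$$f(u_1)+\langle v_1,x-u_1\rangle+\frac{\|x-u_1\|^2}{2\kappa}\ \le\ f(x)\ \le\ f(u_0)+\langle v_0,x-u_0\rangle-\frac{\|x-u_0\|^2}{2\kappa}.\tag{3.1}$$

*If $f$ is continuously prox-regular at $\bar x$ for $\bar x^*$, then* (2.2) *can be omitted from* (i).

**Proof.** Denote the right-hand side of (3.1) by $Q_0(x)$ and the left-hand side by $Q_1(x)$.

Assume (ii). The inequality $Q_1(x)\le Q_0(x)$ reads
$$g(v_1)-g(v_0)\ge\langle v_1-v_0,x\rangle+\frac1{2\kappa}\big(\|x-u_0\|^2+\|x-u_1\|^2\big).$$
Minimize the right-hand side over $x$, and do the same with $v_0$ and $v_1$ interchanged. This gives

$$\Big|g(v_1)-g(v_0)-\Big\langle v_1-v_0,\frac{u_0+u_1}2\Big\rangle\Big|\le\frac\kappa4\|v_1-v_0\|^2-\frac1{4\kappa}\|u_1-u_0\|^2.\tag{3.2}$$

Both $\|u_1-u_0\|\le\kappa\|v_1-v_0\|$ and (2.2) follow.

Now assume (i), and take $v_0,v_1$ close to $\bar x^*$. Along any Lipschitz curve $w(s)$ near $\bar x^*$, with $x(s)=\vartheta(w(s))$, formula (2.2) yields

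$$\frac d{ds}f(x(s))=\langle w(s),\dot x(s)\rangle\quad\text{for almost all }s.\tag{3.3}$$

We follow the stationary points of $f-Q_\theta$, where $Q_\theta:=(1-\theta)Q_0+\theta Q_1$.

Put $d:=\|v_1-v_0\|$. For $i=0,1$ the mapping $N_i:=\nabla Q_i\circ\vartheta$ is nonexpansive and fixes $v_i$, so it maps $\mathbb B_d(v_i)$ into itself. The function $Q_{1/2}$ is affine, and its gradient
$$a=\frac{v_0+v_1}2+\frac{u_0-u_1}{2\kappa}$$
belongs to both balls. Furthermore,
$$\nabla Q_\theta\circ\vartheta=\begin{cases}2\theta a+(1-2\theta)N_0,&\theta\le1/2,\\(2-2\theta)a+(2\theta-1)N_1,&\theta\ge1/2.\end{cases}$$
For $0<\theta<1$ this is a contraction of the corresponding ball. Its fixed point $w_\theta$ is locally Lipschitz in $\theta\in(0,1)$. By (F1), the curve $w_\theta$ extends continuously to $[0,1]$, with $w_i=N_i(w_i)$ for $i=0,1$. Set
$$x_\theta:=\vartheta(w_\theta),\qquad c(\theta):=f(x_\theta)-Q_\theta(x_\theta),\qquad\Delta(\theta):=Q_0(x_\theta)-Q_1(x_\theta).$$
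These functions are continuous on $[0,1]$. Since $w_\theta=\nabla Q_\theta(x_\theta)$, formula (3.3) gives $c'=\Delta$ on $(0,1)$.

We claim that $c(0)=c(1)=0$. The equation $w_0=N_0(w_0)$ means that $x_0-u_0=-\kappa(w_0-v_0)$. Thus the Lipschitz estimate for $\vartheta$ is an equality at the endpoints of $[v_0,w_0]$. By strict convexity of the norm, $\vartheta$ is affine on this segment. Integrating (3.3) along it gives
$$f(x_0)-f(u_0)=\Big\langle\frac{v_0+w_0}2,x_0-u_0\Big\rangle=\langle v_0,x_0-u_0\rangle-\frac{\|x_0-u_0\|^2}{2\kappa},$$
which says that $c(0)=0$. The same argument with $x_1-u_1=\kappa(w_1-v_1)$ gives $c(1)=0$.

Choose $\theta$ maximizing $\Delta$ on $[0,1]$. Then
$$f(x_\theta)-Q_0(x_\theta)=c(\theta)-\theta\Delta(\theta)=\int_0^\theta\big(\Delta(s)-\Delta(\theta)\big)\,ds\le0,$$
$$f(x_\theta)-Q_1(x_\theta)=c(\theta)+(1-\theta)\Delta(\theta)=\int_\theta^1\big(\Delta(\theta)-\Delta(s)\big)\,ds\ge0.$$
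Hence $x=x_\theta$ satisfies (3.1). The last assertion is Lemma 2.1. △

Under (1.2) one can take $x=u_0$ in (3.1). For the function $-\|\cdot\|^2/2\kappa$, which is the obstruction in [18, Remark 3.4(i)], one can take $x=u_1$. Inequality (3.2) is the compatibility condition in the extension theorems of Wells [24] and Le Gruyer [17]. It says that the two paraboloids overlap, while (3.1) says that the graph of $f$ passes through the overlap.

## 4 Second-Order Growth Modulo Weak Convergence

We next weaken (1.1) and (1.2) so that compact perturbations do not affect them.

**Definition 4.1 (growth modulo weak convergence).** *Let $(u,v)\in\operatorname{gph}\partial f$, $\sigma\in\mathbb R$, and $M\ge0$. We say that $f$ has* SECOND-ORDER GROWTH MODULO WEAK CONVERGENCE *at $(u,v)$ on a set $U$, with constants $(\sigma,M)$, if*

$$\liminf_{j\to\infty}\Big[f(x_j)-f(u)-\langle v,x_j-u\rangle-\frac\sigma2\|x_j-x\|^2\Big]\ge-M\|x-u\|^2\tag{4.1}$$

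*whenever $x_j\in U$ and $x_j\rightharpoonup x$.*

This is a nonlinear Gårding inequality. For $f(x)=\frac12\langle Ax,x\rangle$ with $A$ bounded and self-adjoint, it holds with some $M$ exactly when the essential spectrum of $A$ lies in $[\sigma,\infty)$. For $\sigma>0$ this is the Legendre property.

**Theorem 4.2 (one-point test for uniform growth modulo weak convergence).** *Let $X$ be a Hilbert space, let $f$ be continuously prox-regular at $\bar x$ for $\bar x^*$, and let $\partial f$ be strongly metrically regular around $(\bar x,\bar x^*)$ with modulus $\kappa$. The following are equivalent:*

**(i)** *Condition* (4.1) *holds at $(\bar x,\bar x^*)$ on a neighborhood of $\bar x$ with some $\sigma>-\kappa^{-1}$ and some $M$.*

**(ii)** *There are a neighborhood $U$ of $\bar x$ and a number $M$ such that* (4.1) *holds on $U$ with $\sigma=\kappa^{-1}$ at $(\vartheta(v),v)$ for all $v$ near $\bar x^*$.*

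The function $-\|\cdot\|^2/2\kappa$ shows that the bound in (i) is sharp in infinite dimensions. The proof rests on the following alternative, which is also used in Section 5.

**Proposition 4.3 (growth or decay along weakly null directions).** *In the setting of Lemma 2.2, put $R_0:=R\sqrt{\mu/(L+\mu)}$. One of the following holds.*

**(A)** *For every $z\in\mathbb B_R$ and every sequence $z_j\rightharpoonup z$ with $\sup_j\|z_j-z\|<R_0$,*
$$\liminf_{j\to\infty}\Big[\varphi(z_j)-\varphi(z)-\frac\mu2\|z_j-z\|^2\Big]\ge0.$$

**(B)** *For every $z\in\mathbb B_R$, every $\rho\in(0,R)$, and every finite-dimensional subspace $E$,*
$$\inf\big\{\varphi_z(\zeta)\ \big|\ \zeta\perp E,\ \|\zeta\|=\rho\big\}\le-\frac\mu2\rho^2.$$

**Proof.** If $\dim X<\infty$, then (A) is trivial. Otherwise the orthogonal complement $Y$ of $X$ in $X_{\mathcal U}$ is nonzero. For $z\in\mathbb B_R$ and $\zeta=(\zeta_j)\in Y$ with $\|\zeta\|<R$, define
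$$\psi^z(\zeta):=\lim_{\mathcal U}\varphi(z+\zeta_j)-\varphi(z).$$
Let $v_j:=F(z+\zeta_j)$, and let $w\in V$ be the weak limit of $v_j$ along $\mathcal U$. The gradient of $\psi^z$ on $Y$ is the class of $(v_j-w)$. It is $L$-Lipschitz and vanishes at $0$.

The decisive point is that the weak limit $w$ is itself an admissible tilt. Since $\Theta(w)\in X$ and $\zeta\perp X$, estimate (2.6) gives
$$\|\nabla\psi^z(\zeta)\|=\lim_{\mathcal U}\|v_j-w\|\ge\mu\lim_{\mathcal U}\|z+\zeta_j-\Theta(w)\|\ge\mu\|\zeta\|.$$
By Lemma 6.1, each $z\in\mathbb B_R$ satisfies exactly one of the conditions
$$\psi^z(\zeta)\ge\frac\mu2\|\zeta\|^2\ \text{ for }\|\zeta\|<R_0,\qquad\inf_{\|\zeta\|=\rho}\psi^z(\zeta)\le-\frac\mu2\rho^2\ \text{ for }0<\rho<R.$$
The function $\psi^z$ depends continuously on $z$ in the uniform norm, so both conditions define closed subsets of $\mathbb B_R$. By connectedness, one of them holds for all $z$.

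The first condition, applied to a subsequence realizing the lower limit, gives (A). Under the second one, the projections of the representatives $\zeta_j$ onto $E+\mathbb RF(z)$ tend to $0$ along $\mathcal U$. Removing these projections and normalizing gives (B). △

**Proof of Theorem 4.2.** Clearly (ii) implies (i). We show that (i) implies (A) for all small $t$, and that (A) for any one $t$ implies (ii).

Assume (i). We may suppose that $\sigma=-a$ with $0\le a<\kappa^{-1}$. Choose $t$ so small that
$$2tr\le1,\qquad2tM\le1,\qquad ta<1,\qquad\frac a{1-ta}<\frac1{\kappa+t}=\mu.$$
Suppose that (B) holds, and fix a small $\rho>0$. Applying (B) repeatedly at $z=0$, we find pairwise orthogonal vectors $\zeta_j$ of norm $\rho$ with $\limsup_j\varphi(\zeta_j)\le-\mu\rho^2/2$.

Put $x_j:=\vartheta(F(\zeta_j))$. Passing to a subsequence, write $x_j=x+\xi_j$ with $\xi_j\rightharpoonup0$. By (4.1),
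$$\begin{aligned}\varphi(\zeta_j)&=f(x_j)+\frac1{2t}\|\zeta_j-x_j\|^2\\&\ge-\frac a2\|\xi_j\|^2+\frac1{2t}\|\zeta_j-\xi_j\|^2+\Big(\frac1{2t}-M\Big)\|x\|^2+o(1)\ge-\frac{a\rho^2}{2(1-ta)}+o(1).\end{aligned}$$
This contradicts the choice of $t$. Hence (A) holds.

Now assume (A). Let $U$ be a small closed ball around $0$, let $v$ be small, and put $u=\vartheta(v)$. Given $x_j\rightharpoonup x$ in $U$, define
$$z:=x+tv,\qquad z_j:=z+\Big(1+\frac t\kappa\Big)(x_j-x).$$
The definition of $\varphi$ and (A) give
$$\begin{aligned}f(x_j)&\ge\varphi(z_j)-\frac1{2t}\|z_j-x_j\|^2\\&\ge\varphi(z)+\frac{\kappa+t}{2\kappa^2}\|x_j-x\|^2-\frac t2\|v\|^2-\frac t{2\kappa^2}\|x_j-x\|^2+o(1).\end{aligned}$$
Applying Lemma 2.2 at the point $u+tv$, we also have
$$\varphi(z)\ge f(u)+\frac t2\|v\|^2+\langle v,x-u\rangle-\frac L2\|x-u\|^2.$$
These two estimates yield (4.1) with $\sigma=\kappa^{-1}$ and $M=L/2$. △

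## 5 The Morse Index of a Strongly Metrically Regular Subdifferential

We come to the main result of the paper.

**Theorem 5.1 (index theorem).** *Let $X$ be a separable Hilbert space, let $f$ be continuously prox-regular at $\bar x$ for $\bar x^*$, and let $\partial f$ be strongly metrically regular around $(\bar x,\bar x^*)$. Then there are $k\in\{0,1,\dots,\infty\}$ and an open neighborhood $W$ of $\bar x^*$ with the following properties.*

**(i)** *For every nonempty open set $W'\subset W$,*
$$\sup\big\{\operatorname{ind}\vartheta'(v)\ \big|\ v\in W',\ \vartheta\text{ is Gâteaux differentiable at }v\big\}=k.$$

**(ii)** *For each envelope* (2.3) *and all $z$ near the origin, $C_q(\varphi_z)\cong\mathbb Z$ if $q=k$, and $C_q(\varphi_z)=0$ otherwise. In particular, all these groups vanish when $k=\infty$.*

**(iii)** *$k<\infty$ if and only if the equivalent conditions of Theorem 4.2 hold.*

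**(iv)** *$k=0$ if and only if $\bar x$ is a tilt-stable local minimizer of $f-\langle\bar x^*,\cdot\rangle$.*

We call $k$ the *Morse index* of $\partial f$ at $(\bar x,\bar x^*)$. The proof needs a version of the Gromoll–Meyer shifting theorem [11] in which only a finite-dimensional part of the *inverse* gradient is differentiable.

**Proposition 5.2 (shifting of critical groups).** *In the setting of Lemma 2.2, let $z_0\in\operatorname{int}\mathbb B_R$ and $w_0=F(z_0)$. Let $P$ be the orthogonal projection onto a finite-dimensional subspace $E$. Suppose that the mapping $E\ni w\mapsto P\Theta(w_0+w)$ has an invertible derivative $S$ at $0$, and put $j:=\operatorname{ind}S$. Then $0$ is an isolated critical point of $\chi:=\varphi_{z_0}|_{E^\perp}$, and*
$$C_q(\varphi_{z_0})\cong C_{q-j}(\chi)\quad\text{for all }q.$$

**Proof.** The operator $S$ is symmetric because $\Theta$ is a gradient. Put $h:=\varphi_{z_0}$, and decompose $\nabla h(\zeta)=w+w^\perp$ with $w\in E$ and $w^\perp\in E^\perp$. Since $z_0+\zeta=\Theta(w_0+w+w^\perp)$, we have

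$$P\zeta=Sw+o(\|w\|)+O(\|w^\perp\|),\qquad\mu\|\zeta\|\le\|w\|+\|w^\perp\|\tag{5.1}$$

as $\zeta\to0$. Let $J:=\operatorname{sign}S$ and $T:=2\|S^{-1}\|+1$.

Consider first the functions $h(\zeta)+\frac{sT}2\langle JP\zeta,P\zeta\rangle$ for $s\in[0,1]$. The $E^\perp$-component of the gradient is $w^\perp$. By (5.1), its $E$-component is
$$w+sTJP\zeta=(I+sT|S|)w+o(\|w\|)+O(\|w^\perp\|).$$
Near the origin the gradient therefore controls $w^\perp$ and $w$, and hence $\zeta$, uniformly in $s$. Thus (F2) applies.

Next write $\zeta=p+y$ with $p\in E$ and $y\in E^\perp$, and consider $h(sp+y)+\frac T2\langle Jp,p\rangle$ for $s\in[0,1]$. The components of the gradient are $w^\perp$ and $sw+TJp$, where now $w+w^\perp=\nabla h(sp+y)$. By (5.1),
$$\|w\|\le2\|S^{-1}\|\,\|p\|+O(\|w^\perp\|),\qquad\text{so}\qquad\|sw+TJp\|\ge\|p\|-O(\|w^\perp\|).$$
The gradient thus controls $w^\perp$, $p$, $w$, and finally $y$, and (F2) applies again.

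The two homotopies join $h$ to $\chi(y)+\frac T2\langle Jp,p\rangle$. Taking $p=0$ shows also that $\|\nabla\chi(y)\|\ge c\|y\|$ near $0$ with some $c>0$. Lemma 6.4 completes the proof. △

**Proof of Theorem 5.1.** Fix any $t\in(0,1/2r]$, and put $\Omega:=\operatorname{int}\mathbb B_R$ and $W:=F(\Omega)$. The set $W$ is open, and $F\colon\Omega\to W$ is a homeomorphism. By (2.4) and (F2), the groups $C_q:=C_q(\varphi_z)$ do not depend on $z\in\Omega$.

Suppose that $\operatorname{ind}\vartheta'(v)\ge j$ for some $v\in W$ and some integer $j$. By (2.5), $\Theta'(v)$ is negative definite on a subspace $E$ of dimension $j$. For Lipschitz mappings on $E$, Gâteaux and Fréchet differentiability agree. Proposition 5.2 therefore gives the implication

$$\operatorname{ind}\vartheta'(v)\ge j\quad\Longrightarrow\quad C_q=0\ \text{ for all }q<j.\tag{5.2}$$

Let $\Omega'\subset\Omega$ be an arbitrary open ball. We treat the two cases of Proposition 4.3 separately.

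*Case* (B). For every $n$, Lemma 6.2 with $\eta=\mu/4$ gives a ball $\mathbb B_\rho(z)\subset\Omega'$ and an $n$-dimensional subspace $E$ such that $\varphi_z<0$ on the sphere of radius $\rho$ in $E$. By Lemma 6.3, $\operatorname{ind}F'(z')\ge n$ at some $z'\in\Omega'$. Now (2.5) and (5.2) prove (i) and (ii) with $k=\infty$.

*Case* (A). Choose $\mathbb B_{2\rho}(z_1)\subset\Omega'$ with $\rho<R_0$. There is a finite-dimensional subspace $E$ such that

$$\varphi(z_1+y)\ge\varphi(z_1)+\frac\mu4\rho^2\quad\text{for all }y\in E^\perp\text{ with }\|y\|=\rho.\tag{5.3}$$

Otherwise an increasing sequence of finite-dimensional subspaces with dense union would produce a weakly null sequence violating (A). Let $P$ be the orthogonal projection onto $E$. For small $p\in E$ define
$$m(p):=\inf\big\{\varphi(z_1+p+y)\ \big|\ y\in E^\perp,\ \|y\|\le\rho\big\}.$$

This infimum is attained. Indeed, by (5.3) the values on the sphere $\|y\|=\rho$ exceed $m(p)$ by a fixed amount. Ekeland's principle thus gives a minimizing sequence $z^i=z_1+p+y^i$ with $(I-P)F(z^i)\to0$. Since $E$ is finite-dimensional, a subsequence of $F(z^i)$ converges. By (2.4), so does the corresponding subsequence of $z^i$.

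Any minimizer $z(p)$ is interior to its slice, so $F(z(p))\in E$. The function $m$ is semiconcave, being an infimum of functions with $L$-Lipschitz gradients, and $F(z(p))$ is a supergradient of $m$ at $p$. Take $p_0,w_0,H$ from (F4), and put $z_0:=z(p_0)\in\Omega'$. Then $w_0=F(z_0)$ and
$$F(z(p))=w_0+H(p-p_0)+o(\|p-p_0\|).$$
By (2.4) we have $\|F(z(p))-w_0\|\ge\mu\|p-p_0\|$, so $H$ is invertible. Applying the Lipschitz mapping $P\Theta$ gives
$$P\Theta\big(w_0+H(p-p_0)\big)=Pz_1+p+o(\|p-p_0\|).$$
Thus Proposition 5.2 applies with $S=H^{-1}$.

The function $\chi=\varphi_{z_0}|_{E^\perp}$ has a local minimum at $0$. This minimum is strict, because $0$ is an isolated critical point. Hence $C_0(\chi)\cong\mathbb Z$, and the other critical groups of $\chi$ vanish. We obtain (ii) with the finite number $k:=\operatorname{ind}H$. Since the groups $C_q$ do not depend on the point, $k$ does not depend on $\Omega'$.

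By (5.2), $\operatorname{ind}\vartheta'(v)\le k$ at all the points of Gâteaux differentiability in $W$. To see that this bound is attained in $F(\Omega')$, consider the potential $G:=g+\frac t2\|\cdot\|^2$ of $\Theta$. We have
$$G_{w_0}(w)=\tfrac12\langle H^{-1}w,w\rangle+o(\|w\|^2)\quad\text{for }w\in E.$$
Therefore $G_{w_0}<0$ on small spheres in the $k$-dimensional negative subspace of $H$. Lemma 6.3 gives $v\in F(\Omega')$ with $\operatorname{ind}\Theta'(v)\ge k$; for $k=0$ it suffices to use (F3). In view of (2.5), this proves (i).

Property (i) shows that $k$ does not depend on $t$. If $k<\infty$, then (A) holds, and hence so does Theorem 4.2(ii). Conversely, Theorem 4.2(i) implies (A) for small $t$, and so $k<\infty$. This proves (iii).

Finally, let $k=0$. If $\varphi$ were not midpoint convex on $\Omega$, then Lemma 6.3 with $\dim E=1$ would give a derivative of positive index. Hence $\varphi$ is convex on $\Omega$, and $f\ge\varphi\ge0$ near the origin. This local minimizer is tilt-stable by [18, Theorem 4.2]. Conversely, at a local minimizer (1.2) holds by [18, Corollary 3.3]. Then $\vartheta$ is monotone near $\bar x^*$, so $k=0$. △

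The first consequence concerns the usual setting of the direct method in infinite-dimensional optimization.

**Corollary 5.3 (weakly l.s.c. functions have finite index).** *In the setting of Theorem 5.1, suppose that $f$ is weakly sequentially l.s.c. on a closed ball around $\bar x$. Then $k<\infty$, and assertion* (ii) *of Theorem 4.2 holds.*

**Proof.** By weak lower semicontinuity and (2.1), condition (4.1) holds at $(\bar x,\bar x^*)$ with $\sigma=0$ and $M=r/2$. △

This covers every strongly metrically regular stationary point of a weakly l.s.c. $\mathcal C^{1,1}$ objective over an arbitrary closed convex set.

The second consequence involves the combined second-order subdifferential introduced in [18]. Recall that $u^*\in\breve\partial^2f(x,v)(u)$ means that $(u^*,-u)$ is a Fréchet normal to $\operatorname{gph}\partial f$ at $(x,v)$.

**Corollary 5.4 (negative subspaces of the second-order subdifferential).** *In the setting of Theorem 5.1, let $(x,v)\in\operatorname{gph}\partial f$ be close to $(\bar x,\bar x^*)$. Then every linear subspace of $\operatorname{gph}\breve\partial^2f(x,v)$ on which $\langle u^*,u\rangle$ is negative definite has dimension at most $k$.*

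**Proof.** The assumptions of Theorem 5.1 hold at $(x,v)$, and the index there is $k$ by Theorem 5.1(i). So we may take $(x,v)$ as the reference point.

Let $\Lambda$ be a finite-dimensional subspace as in the statement. The projection $(u,u^*)\mapsto u^*$ is injective on $\Lambda$; denote its image by $E$. Both vectors $\pm(u^*,-u)$ are Fréchet normals, and $\vartheta$ is Lipschitz. Hence
$$\langle u^*,\vartheta(v+w)-\vartheta(v)\rangle=\langle u,w\rangle+o(\|w\|).$$
Thus $P\vartheta(v+\cdot)|_E$ has a negative-definite derivative at $0$. The same is true for $P\Theta(v+\cdot)|_E$ when $t$ is small. Proposition 5.2 and Theorem 5.1(ii) give $\dim E\le k$. △

If $\dim X<\infty$, then Proposition 5.2 with $E=X$ shows that $\operatorname{ind}\vartheta'(v)=k$ at every point of differentiability in $W$. The next example shows that this fails in infinite dimensions. The idea of hiding a direction from the Gâteaux derivative by moving it with the scale also appears in [14].

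**Example 5.5 (a Gâteaux derivative with the wrong index).** Let $X=L^2(\mathbb R)$, and let $b$ be a smooth compactly supported function of norm one. For a small $\delta>0$ put
$$e(x):=b(\cdot-\delta\log\|x\|),\qquad f(x):=\tfrac12\|x\|^2-\langle e(x),x\rangle^2,\qquad f(0):=0.$$
Denote by $K(x):=I-2e(x)\otimes e(x)$ the reflection associated with $e(x)$. For $x\ne0$, differentiation gives
$$\nabla f(x)=K(x)x+O(\delta\|x\|),\qquad\nabla^2f(x)=K(x)+O(\delta).$$
Hence $f$ is of class $\mathcal C^{1,1}$, with $\frac12\|x\|\le\|\nabla f(x)\|\le2\|x\|$ and $\|\nabla^2f(x)^{-1}\|\le2$. By path lifting, $\nabla f$ is a covering of the simply connected set $X\setminus\{0\}$. It is therefore a bi-Lipschitz bijection of $X$.

The Hessian has index one at every $x\ne0$, so $k=1$. However, $e(x)\rightharpoonup0$ as $x\to0$. Thus the Gâteaux derivative of $\nabla f$ at the origin is the identity, which has index zero.

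## 6 Appendix: Four Technical Lemmas

**Lemma 6.1 (growth or decay at a critical point).** *Let $\psi$ have an $L$-Lipschitz gradient on the open ball of radius $R$ around $0$ in a nonzero Hilbert space. Suppose that $\psi(0)=0$, $\nabla\psi(0)=0$, and $\|\nabla\psi(\zeta)\|\ge\mu\|\zeta\|$ with $\mu>0$. If $0$ is a local minimizer, then $\psi(\zeta)\ge\frac\mu2\|\zeta\|^2$ for $\|\zeta\|<R_0:=R\sqrt{\mu/(L+\mu)}$. Otherwise $\inf_{\|\zeta\|=\rho}\psi(\zeta)\le-\frac\mu2\rho^2$ for all $\rho\in(0,R)$.*

**Proof.** Both functions $\psi\pm\frac\mu2\|\cdot\|^2$ are nonincreasing along the flow $\dot\zeta=-\nabla\psi(\zeta)$. In particular, $\mu\|\zeta(s)\|^2\le(L+\mu)\|\zeta(0)\|^2$ as long as $\psi(\zeta(s))\ge0$. A trajectory confined to a ball of radius less than $R$ exists for all time and satisfies $\int_0^\infty\|\nabla\psi(\zeta(s))\|^2ds<\infty$. It therefore accumulates at $0$, and $\psi(\zeta(s))\downarrow0$.

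Suppose that $0$ is not a local minimizer. Trajectories starting at points $\zeta_i\to0$ with $\psi(\zeta_i)<0$ cannot be confined, so they reach the sphere of radius $\rho$. At that moment $\psi+\frac\mu2\rho^2\le\frac\mu2\|\zeta_i\|^2$, which proves the second assertion.

Suppose that $0$ is a local minimizer. Let $D$ be the set of points of norm less than $R_0$ along whose trajectories $\psi$ stays nonnegative. These trajectories are confined, so $\psi\ge\frac\mu2\|\cdot\|^2$ on $D$. By the norm estimate above, $D$ contains a neighborhood of $0$. Every trajectory starting in $D$ enters the interior of this neighborhood, and hence $D$ is open. The complement of $D$ in the open ball of radius $R_0$ is also open. So $D$ is the whole ball. △

The next lemma turns negative directions that may depend on the point and the scale into one large negative subspace. Blowing up along an almost extremal direction is a familiar device in differentiability theory; cf. [10].

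**Lemma 6.2 (splitting off negative directions).** *Let $h$ have a Lipschitz gradient on an open ball $\Omega$ in a Hilbert space $Z$, and let $\mu>0$. Suppose that*

$$\inf\big\{h_z(\zeta)\ \big|\ \zeta\perp E,\ \|\zeta\|=\rho\big\}\le-\frac\mu2\rho^2\tag{6.1}$$

*whenever $\mathbb B_\rho(z)\subset\Omega$ and $\dim E<\infty$. Then for every integer $n\ge0$ and every $\eta>0$ there are a ball $\mathbb B_\rho(z)\subset\Omega$ and an $n$-dimensional subspace $E$ such that*
$$h_z(\zeta)\le-\frac\mu2\|\zeta\|^2+\eta\rho^2\quad\text{for all }\zeta\in E\cap\mathbb B_\rho.$$

**Proof.** We use induction on $n$, simultaneously for all $Z$, $\Omega$, and $h$. The case $n=0$ is trivial.

Let $\lambda$ be the infimum of $\langle\nabla h(b)-\nabla h(a),b-a\rangle/\|b-a\|^2$ over distinct $a,b\in\Omega$. Then $h-\frac\lambda2\|\cdot\|^2$ is convex, and $\lambda\le-\mu$ by (6.1). Choose segments $[a_i,b_i]$ for which the quotient is at most $\lambda+i^{-2}$. Subdividing into equal parts, we may suppose that the length $\ell_i$ of each segment is less than its distance to the boundary of $\Omega$. Let $z_i$ be the midpoint and $e_i$ the unit direction of the segment, and put $\rho_i:=\ell_i/i$. On the whole ultrapower $Z_{\mathcal U}$ define
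$$\Phi(y):=\lim_{\mathcal U}\rho_i^{-2}h_{z_i}(\rho_iy_i)\quad\text{for }y=(y_i).$$
This function has a Lipschitz gradient, and

$$\Phi_y(\zeta)=\lim_{\mathcal U}\rho_i^{-2}h_{z_i+\rho_iy_i}(\rho_i\zeta_i).\tag{6.2}$$

The function $\Phi$ inherits (6.1), since $\zeta_i$ can be chosen orthogonal to the $i$-th representatives of finitely many given vectors.

The function $\Phi-\frac\lambda2\|\cdot\|^2$ is convex, and it vanishes on the line spanned by $e:=(e_i)$. Indeed, the $i$-th approximating function has zero value and gradient at $0$, and its derivative along $e_i$ varies by at most $1/i$ on the interval $[-i/2,i/2]$. A continuous convex function that is constant on a line is constant on all the parallel lines. Therefore
$$\Phi(se+y)=\frac\lambda2s^2+\Phi(y)\quad\text{for }y\perp e.$$

The restriction of $\Phi$ to $e^\perp$ satisfies (6.1). Apply the induction hypothesis to it with $n-1$ and $\eta/2$, and add $e$ to the resulting subspace. We obtain $y$, $\rho$, and an $n$-dimensional subspace $E\subset Z_{\mathcal U}$ such that
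$$\Phi_y(\zeta)\le-\frac\mu2\|\zeta\|^2+\frac\eta2\rho^2\quad\text{on }E\cap\mathbb B_\rho.$$
Represent an orthonormal basis of $E$ by orthonormal systems in $Z$. The convergence in (6.2) is uniform on the compact set $E\cap\mathbb B_\rho$, because the functions involved are equi-Lipschitz there. For a suitable $i$, the center $z_i+\rho_iy_i$, the radius $\rho\rho_i$, and the span of the $i$-th system have the required property. △

The third lemma is a variant of Jensen's lemma.

**Lemma 6.3 (from negative discs to negative derivatives).** *Let $h$ have a Lipschitz gradient on an open subset $\Omega$ of a separable Hilbert space. Let $E\ne\{0\}$ be a finite-dimensional subspace with $z+(E\cap\mathbb B_\rho)\subset\Omega$. Suppose that, after an affine function is subtracted from $h$, we have $h(z+\zeta)<h(z)$ for all $\zeta\in E$ with $\|\zeta\|=\rho$. Then $\nabla h$ has at some point of $\Omega$ a Gâteaux derivative that is negative definite on $E$.*

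**Proof.** Let $P$ be the orthogonal projection onto $E$. There are $c,\delta>0$ such that for all $y\in E^\perp\cap\mathbb B_\delta$ and $w\in E\cap\mathbb B_\delta$, the function
$$\zeta\mapsto h(z+y+\zeta)+c\|\zeta\|^2-\langle w,\zeta\rangle$$
attains its maximum over $E\cap\mathbb B_\rho$ only in the relative interior.

Fix $y$ and collect these maximizers for all $w$. The Lipschitz mapping $\zeta\mapsto P\nabla h(z+y+\zeta)+2c\zeta$ takes this set onto $E\cap\mathbb B_\delta$, so the set is not Lebesgue null. Now apply (F3) and Fubini's theorem to a product of nondegenerate Gaussian measures on $E$ and $E^\perp$. It follows that $\nabla h$ is Gâteaux differentiable at $z+y+\zeta$ for some $y$ and some such maximizer $\zeta$. By the second-order necessary condition, the quadratic form of the derivative is at most $-2c\|\cdot\|^2$ on $E$. △

The last lemma is standard in Morse theory. We include a proof that covers $\mathcal C^{1,1}$ functions.

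**Lemma 6.4 (adding a nondegenerate form).** *Let $\chi$ have a Lipschitz gradient near the origin of a Hilbert space, with $\chi(0)=0$, $\nabla\chi(0)=0$, and $\|\nabla\chi(y)\|\ge c\|y\|$ for some $c>0$. Let $Q$ be a nondegenerate quadratic form of index $j$ on a finite-dimensional space. Then the function $(y,p)\mapsto\chi(y)+Q(p)$ has the critical groups $C_{q-j}(\chi)$.*

**Proof.** Write $Q(p)=\|p_+\|^2-\|p_-\|^2$ with $p_-\in\mathbb R^j$. Scaling $p_+$ to zero preserves both the sublevel set and the punctured sublevel set. So it suffices to compute the local homology at the origin of $\Sigma:=\{(y,p_-)\mid\chi(y)\le\|p_-\|^2\}$.

Where $\chi>0$ we have $\|\nabla\chi\|\ge c'\sqrt\chi$ with some $c'>0$. Hence a gradient trajectory has length at most $C(\sqrt\alpha-\sqrt\beta)$ between the levels $\alpha>\beta\ge0$. For small $y$ with $\chi(y)>0$, let $\gamma_s(y)$ be the point of its descending trajectory at the level $(1-s)^2\chi(y)$, taking the limit at $s=1$. Put $\gamma_s(y):=y$ if $\chi(y)\le0$. The length estimate shows that $\gamma$ is jointly continuous and that $\|\gamma_s(y)\|\le C'\|y\|$.

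The deformation $(y,p_-)\mapsto(\gamma_s(y),p_-)$ preserves $\Sigma$. It also preserves $\Sigma\setminus\{0\}$, since the points of $\Sigma$ with $p_-=0$ stay fixed. By excision, $\Sigma$ has the same local homology at the origin as $\{\chi\le0\}\times\mathbb R^j$. The Künneth formula with the pair $(\mathbb R^j,\mathbb R^j\setminus\{0\})$ gives the result. △
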